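# Optimal Trees for Discrete Chebyshev Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete Chebyshev classifier minimizes the worst case error over all distributions that share given pairwise marginals. Its hinge loss version is tractable when the pairs form a tree, which leaves the question of which tree to use. We determine how well this choice can be made in polynomial time, for every fixed number $k$ of labels, assuming P ≠ NP. For binary features, the best approximation ratio for the worst case accuracy is exactly $2/k$. In particular, with two labels an optimal tree can be computed, by weighted matching. Once features may take three values, the best ratio is $1/k$, which a constant classifier attains. More sharply, suppose the labels are equally likely and some path certifies zero error. It is then NP-hard to find a graph of any fixed treewidth that certifies accuracy above $1/k+n^{\varepsilon-1}$, where $n$ is the number of features and $\varepsilon>0$ is fixed. The exponent is optimal. These limits concern selecting the graph, and do not apply to relaxations that use all pairs.

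## 1. Introduction

A learner that relies on summary statistics must decide which statistics to use and how to predict from them. Eban, Mezuman and Globerson (2014) gave a discriminative answer to the second question. Their Discrete Chebyshev Classifier (DCC) receives the marginals $p(x_u,x_v,y)$ for the edges $uv$ of a graph, and guards against every distribution consistent with them. On a tree, they minimize the worst case hinge loss in polynomial time and thereby approximate the minimax error within a factor of two.

The first question was left open. For the likelihood objective it is answered by a maximum spanning tree (Chow and Liu, 1968; Friedman et al., 1997). Eban et al. remark that the corresponding problem for DCC appears hard. They use a greedy heuristic, gDCC, which is the most successful method in their comparison of marginal based learners. It is therefore natural to ask how much a better selection procedure could achieve.

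Here we answer this question for every fixed number $k\ge2$ of labels and every bound on the number of feature values. We measure a tree by the worst case accuracy that its marginals certify. Assuming P ≠ NP, the optimal polynomial time approximation ratios are as follows.

| Values per feature | Labels | Optimal ratio | Attained by |
|---|---|---|---|
| two | $k=2$ | $1$ | weighted matching |
| two | $k\ge3$ | $2/k$ | matching on the best pair of labels |
| three or more allowed | $k\ge2$ | $1/k$ | a constant classifier |

Thus the problem is easy when everything is binary. In that case an optimal classifier reads the features along a single path, and the best path can be found by matching (Section 3).

In every other case, the lower bound holds even when some path certifies perfect classification (Section 4). For ternary features it continues to hold if the learner may use any graph of fixed treewidth. The hard data sets encode the label in long chains of implications. A small amount of noise makes the marginals almost useless unless the chosen graph contains an unbroken stretch of such a chain.

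## 2. The Tree Selection Problem

### 2.1. Worst Case Accuracy

There are $n\ge2$ features, and feature $v$ takes values in $\{0,\dots,d_v-1\}$. The label lies in $[k]=\{1,\dots,k\}$. A data set defines an empirical distribution $p(x,y)$. Write $p_y$ for the measure $p(\cdot,y)$, write $\pi_y$ for its mass, and let
$$\mu_{uv}(a,b,y)=p_y(x_u=a,\;x_v=b).$$
For a graph $G$ on the features, $\mathcal P(G)$ is the set of distributions with label probabilities $\pi_y$ and with marginals $\mu_{uv}$ on all edges of $G$. For an arbitrary classifier $h$, define
$$\mathrm{acc}(h,G)=\min_{p'\in\mathcal P(G)}\mathbb P_{p'}[h(x)=y],\qquad A(G)=\max_h\,\mathrm{acc}(h,G).$$
The minimax error is $\mathrm{DCC}(G)=1-A(G)$. Its surrogate $\mathrm{DCC}_h(G)\ge \mathrm{DCC}(G)$ is the minimax value, over score functions $f$, of the hinge loss
$$\ell_h(f,x,y)=\max_z\big(f(x,z)-f(x,y)+\mathbf 1[z\ne y]\big).$$

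Adding edges can only increase $A(G)$. The selection problem is to attain
$$A^*=\max\{A(T): T\text{ a spanning tree}\}.$$
Our algorithms read only the tables $\mu_{uv}$. Our lower bounds hold even if the whole data set is listed in the input.

### 2.2. Constructing Adversaries

We use the junction tree theorem in the following form (see Wainwright and Jordan, 2008). Suppose nonnegative tables of equal mass are given on the bags of a tree decomposition, and adjacent bags agree on their common features. Then some nonnegative measure has these tables as its marginals. When the graph is a tree, we take its edges as the bags.

**Lemma 2.1.** *Fix a tree decomposition of $G$. For each $y$, let $q_y$ be a nonnegative measure whose marginal on every bag is entrywise at most that of $p_y$. Then some $p'\in\mathcal P(G)$ satisfies $p'(x,y)\ge q_y(x)$ for all $x,y$.*

*Proof.* The bag marginals of $p_y-q_y$ are nonnegative and consistent, so they are the marginals of a nonnegative measure $r_y$. Put $p'(\cdot,y)=q_y+r_y$. Every edge lies in a bag, so $p'\in\mathcal P(G)$. □

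### 2.3. What a Single Pair Guarantees

A constant classifier achieves accuracy at least $1/k$, and hence at least $A^*/k$. A single pair of features does slightly better whenever a good tree exists. Section 4 will show that this improvement is essentially the largest one possible in general.

**Lemma 2.2.** *Suppose the labels are equally likely. Let*
$$\frac1k+\gamma=\max_{u\ne v}\sum_{a,b}\max_y\mu_{uv}(a,b,y)$$
*be the accuracy of the best classifier that reads one pair. Then $A^*-1/k\le k(k-1)(n-1)\gamma$. In particular, $A^*=1$ implies $\gamma\ge 1/(k^2n)$.*

*Proof.* Fix a tree $T$ and let $c_{uv}(a,b)=\min_y\mu_{uv}(a,b,y)$. For every edge,
$$\sum_{a,b}\big(\mu_{uv}(a,b,1)-c_{uv}(a,b)\big)\le\sum_{a,b,y}\Big(\max_z\mu_{uv}(a,b,z)-\mu_{uv}(a,b,y)\Big)\le k\gamma .$$
On the support of $p_1$ define
$$q(x)=p_1(x)\min_{uv\in T}\frac{c_{uv}(x_u,x_v)}{\mu_{uv}(x_u,x_v,1)}.$$
The edge marginals of $q$ are at most $c_{uv}$. Summing the losses over the edges shows that its mass $|q|$ is at least $1/k-(n-1)k\gamma$. Apply Lemma 2.1 with $q_y=q$ for all $y$. Under the resulting distribution every classifier has error at least $(k-1)|q|$, which gives the claim. □

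## 3. Efficient Selection for Binary Features

In this section all features are binary. We start with two labels. We do not require $\pi_1+\pi_2=1$, so that the results also apply to any two classes of a larger problem. Error then means misclassified mass.

Let $c_{uv}(a,b)=\min_{y\in\{1,2\}}\mu_{uv}(a,b,y)$, and extend $c_{uv}$ additively to sets of cells. A bar denotes the complement of a bit or of a subset of $\{0,1\}$.

### 3.1. Optimal Classifiers Are Decision Lists

A *list* is a walk $v_0,\dots,v_\ell$ with $\ell\ge1$, together with sets $S_0=\{0,1\}$, $S_\ell=\emptyset$ and singletons $S_1,\dots,S_{\ell-1}$. It is *simple* if its vertices are distinct. Its *cost* is
$$\sum_{j=1}^{\ell}c_{v_{j-1}v_j}(S_{j-1}\times\bar S_j).\tag{1}$$

A list defines a classifier. Given $x$, find the first $j$ with $x_{v_j}\notin S_j$, and predict a label maximizing $\mu_{v_{j-1}v_j}(x_{v_{j-1}},x_{v_j},y)$. Every error is a minority label in one of the cells counted in Eq. (1). Hence, on any graph containing the walk, the worst case error is at most the cost.

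**Theorem 3.1.** *For binary features, two labels and a spanning tree $T$, let $C$ be the least cost of a simple list in $T$. Then the minimax error on $T$ is $C$, and the minimax hinge loss is $2C$.*

*Proof.* We first show that every list in $T$ costs at least $C$. A walk in a tree that is not simple backtracks, say $v_{j-1}=v_{j+1}=u$ and $v_j=v$. Put $D=S_{j-1}\setminus S_{j+1}$. These two steps cost
$$c_{uv}(S_{j-1}\times\bar S_j)+c_{uv}(\bar S_{j+1}\times S_j)\ \ge\ c_{uv}(D\times\{0,1\}).$$
There are three cases.

- If $D=\emptyset$, then $S_{j-1}=S_{j+1}$. Delete entries $j$ and $j+1$.
- If $D=S_{j-1}$, end the list at $v_j$ with the set $\emptyset$.
- Otherwise $j=1$ and $D=\bar S_2$. Delete $v_0$ and give $v_1$ the set $\{0,1\}$.

Each operation shortens the list without increasing its cost. Repeating them produces a simple list.

We next construct a measure of mass $C$ that can be placed in both classes. A *prefix* is defined like a list in $T$, except that its last set is a singleton. Let $\phi(v,a)$ be the minimum of $C$ and the costs of all prefixes that end at $v$ with the set $\{a\}$. For every edge $uv$,
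$$\phi(v,\bar b)\le c_{uv}(\{0,1\}\times\{b\}),\qquad \phi(v,\bar b)\le\phi(u,a)+c_{uv}(a,b),\tag{2}$$
by starting or extending a prefix. Moreover,
$$\phi(v,0)+\phi(v,1)\ge C.\tag{3}$$
To see this, take prefixes ending at $v$ with $\{0\}$ and with $\{1\}$. Reverse the second and complement its sets, which preserves its cost. Joining the two gives a list.

Define
$$q_v(a)=\tfrac12\big(C+\phi(v,\bar a)-\phi(v,a)\big).$$
Then $q_v\ge0$ and $q_v(0)+q_v(1)=C$. Eq. (3) gives $q_v(b)\le\phi(v,\bar b)$. By Eq. (2), applied in both directions of each edge,
$$q_v(b)\le c_{uv}(0,b)+c_{uv}(1,b),\qquad q_u(a)+q_v(b)-C\le c_{uv}(a,b).\tag{4}$$

A $2\times2$ table with margins $q_u,q_v$ is determined by its $(1,1)$ entry $t$. Write $r=q_u(1)$, $s=q_v(1)$ and $c=c_{uv}$. The table lies between $0$ and $c$ exactly when
$$\max\{0,\ r+s-C,\ r-c(1,0),\ s-c(0,1)\}\le t\le\min\{r,\ s,\ c(1,1),\ r+s-C+c(0,0)\}.$$
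Each comparison between a left term and a right term is either nonnegativity of an entry of $q_u,q_v,c$, or an instance of Eq. (4). So such a table exists on every edge.

The junction tree theorem gives a measure $q$ of mass $C$ with these tables. By Lemma 2.1, the adversary can place $q$ in both classes. Every classifier then has error at least $C$. Since $\ell_h(f,x,1)+\ell_h(f,x,2)\ge2$, every score function has hinge loss at least $2C$. The classifier of a cheapest list, with scores $f(x,y)=\mathbf 1[h(x)=y]$, attains both values. □

### 3.2. Finding the Best List

Every simple path extends to a Hamiltonian path of the complete graph. By Theorem 3.1, it remains to find the cheapest simple list in that graph.

**Theorem 3.2.** *For binary features and two labels, a spanning tree minimizing both $\mathrm{DCC}$ and $\mathrm{DCC}_h$, together with an optimal classifier, can be found in $O(n^5)$ arithmetic operations. The tree can be taken to be a path.*

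*Proof.* Fix the endpoints $\alpha\ne\omega$ of the list. Form a graph with vertices $(\alpha,\{0,1\})$ and $(\omega,\{0,1\})$, and with *twins* $(v,\{0\})$ and $(v,\{1\})$ for every other feature $v$. Join twins by an edge of weight zero. For $u\ne v$, join $(u,S)$ to $(v,S')$ by an edge of weight $c_{uv}(S\times S')$.

A simple list from $\alpha$ to $\omega$ gives a perfect matching of equal weight. It matches $(v_{j-1},S_{j-1})$ with $(v_j,\bar S_j)$, and matches unused twins with each other.

Conversely, superimpose a perfect matching on the set of all twin edges, keeping parallel edges. Every vertex has degree two except those of $\alpha$ and $\omega$. These two are therefore joined by a path that alternates between matching edges and twin edges. This path describes a simple list. Its cost is at most the weight of the matching, since weights are nonnegative.

A minimum weight perfect matching takes $O(n^3)$ operations (Edmonds, 1965; Lawler, 1976), and there are $O(n^2)$ choices of endpoints. □

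The greedy method does not have this guarantee. Take three features, and let the label be $x_1$ if $x_2=0$ and $x_3$ otherwise. List the points $110$ and $001$ once, and the other six points twice. The path with middle vertex $2$ has error zero. The edge $13$ alone has error $2/14$ and each other edge has error $3/14$, so gDCC selects $13$ first. By Theorem 3.1, both trees containing that edge have error $1/7$.

**Corollary 3.3.** *For binary features and $k$ labels, a tree $T$ and a classifier $h$ with $\mathrm{acc}(h,T)\ge\frac2kA^*$ can be found in polynomial time.*

*Proof.* Let $(T^*,h^*)$ be optimal. The adversary chooses the measure of each class separately. Hence $A^*=\sum_y a_y$, where $a_y$ is the worst case mass of class $y$ that $h^*$ labels correctly. The two largest terms satisfy $a_y+a_z\ge2A^*/k$.

Redirect all predictions outside $\{y,z\}$ to $y$. This gives a classifier for these two classes with worst case error at most $\pi_y+\pi_z-a_y-a_z$. Theorem 3.2, applied to the two classes, does at least as well, so its output has accuracy at least $a_y+a_z$. Try all pairs of labels and return the best result. □

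## 4. Limits of Tree Selection

Corollary 3.3 gives up on all but two labels, and Lemma 2.2 uses only two features. We now show that neither guarantee can be substantially improved. Call a data set *perfect* if some Hamiltonian path $T$ has $\mathrm{DCC}(T)=\mathrm{DCC}_h(T)=0$.

**Theorem 4.1.** *Fix integers $k\ge2$ and $w\ge1$, and fix $0<\varepsilon<1$. Consider explicitly listed data sets with $k$ equally likely labels.*

*(a) For features with at most three values, it is NP-hard to distinguish perfect data sets from those in which every graph $G$ of treewidth at most $w$ has $A(G)\le 1/k+n^{\varepsilon-1}$.*

*(b) For binary features and $k\ge3$, it is NP-hard to distinguish perfect data sets from those in which every tree $T$ has $A(T)\le 2/k+n^{\varepsilon-1}$.*

*In both cases, unless P = NP, no polynomial time algorithm finds, for every perfect data set, a graph of the stated kind whose accuracy exceeds the stated bound.*

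We first show how to turn a routing problem into a data set. We then give one routing problem for each part of the theorem.

### 4.1. From Networks to Data

A *network* has $N$ features, each with two or three values. Its *nodes* are the pairs $(v,a)$ with $1\le a<d_v$. A binary feature is identified with its only node.

An *arc* $(u,a)\to(v,b)$ joins nodes of distinct features and has a *color* in $[k]$. An assignment $x$ *satisfies* the arc if $x_u\ge a$ implies $x_v\ge b$. Arcs of color $y$ will always be satisfied in class $y$.

For every pair $e$ of labels there is an *input* $s_e$ and an *output* $t_e$. These are distinct binary features. We require:

- **(N1)** No arc enters an input, leaves an output, or goes from an input to an output.
- **(N2)** No color both enters and leaves the same feature. No color both enters $t_e$ and leaves $s_e$.

A *route* is a directed path from some input to some output, made of arcs and of *descents* $(v,2)\to(v,1)$. By (N1) and (N2), every route uses at least two colors.

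The network is *linked* if, for each pair $e$, there is a path of arcs from $s_e$ to $t_e$ with colors in $e$, and these paths together visit no feature twice.

**Features.** Put $\beta=w+1$, and let $\theta$ be the power of two with $1/(8\beta N)<\theta\le1/(4\beta N)$. For an integer $m>2\beta/\theta^\beta$, put
$$\eta=\frac{2\beta}{\theta^\beta m}.\tag{5}$$
Take copies $0,\dots,m+1$ of the network, and identify $t_e$ in each copy with $s_e$ in the next. These are the features of the data set, so $m\le n\le3mN$. The *boundary conditions* state that the inputs of copy $0$ equal $1$ and the outputs of copy $m+1$ equal $0$.

**Clean examples.** Let $1\le j\le m$, and let $F$ be a set of arcs of copy $j$ that supports no route through that copy. Define an assignment $x^{j,F}$ as follows.

- Features of earlier copies take their largest values.
- Features of later copies equal $0$.
- A feature $v$ of copy $j$ takes the largest $a$ such that $(v,a)$ is reachable from the inputs of that copy using $F$ and descents. It takes $0$ if there is no such $a$.

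These rules agree on shared features, because $F$ supports no route. The assignment satisfies the boundary conditions, all arcs of $F$, and all arcs of the other copies.

Let $D_y$ be the law of $x^{j,F}$ when $j$ is uniform in $[m]$ and $F$ consists of all arcs of color $y$ in copy $j$.

**Noise.** Let $\xi$ be a random assignment with $(\beta+1)$-wise independent coordinates, where each coordinate takes each of its nonzero values with probability $\theta$. We use the standard polynomial construction (Joffe, 1974). Take the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge\max(n,1/\theta)$. Evaluate a uniform polynomial of degree at most $\beta$ at $n$ distinct points, and map $\theta|\mathbb F|$ field elements to each nonzero value.

Obtain $\xi'$ from $\xi$ by setting the inputs of copy $0$ to $1$ and all features of copy $m+1$ to $0$. Let $Z_y$ be the law of the assignment
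$$x_v=\max\Big(\{\xi'_v\}\cup\{b:\ (u,a)\to(v,b)\text{ has color }y\text{ and }\xi'_u\ge a\}\Big).\tag{6}$$
By (N2), Eq. (6) does not change the tail feature of any arc of color $y$. Hence this assignment satisfies all arcs of color $y$. It also satisfies the boundary conditions.

**The data set.** The labels are equally likely, and the law of the features in class $y$ is
$$(1-\eta)D_y+\eta Z_y.$$
This is the empirical distribution of $km^2|\mathbb F|^{\beta+1}$ examples. For fixed $k$ and $w$, they can be listed in time polynomial in $m$ and the size of the network.

Say that an arc *lies on* a graph $G$ if its two features are adjacent in $G$. Call $G$ *$g$-blocked* if, for every $j\in[m]$, the labels can be partitioned into at most $g$ groups with the following property. For each group $Y$, the set $F_{j,Y}$ of arcs of copy $j$ that lie on $G$ and have colors in $Y$ supports no route. The partition may depend on $j$.

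**Lemma 4.2.** *(i) If the network is linked, the data set is perfect.*

*(ii) Suppose $G$ is $g$-blocked and has a tree decomposition whose bags are cliques of $G$ of size at most $\beta$. Then $A(G)\le g/k+\eta$.*

*Proof.* (i) Concatenate the linking paths across all copies, and extend the resulting disjoint paths to a Hamiltonian path $T$. Let $\Omega_y$ be the set of assignments that satisfy the boundary conditions and all arcs of color $y$ lying on $T$. Each of these conditions is an event determined by one edge of $T$, and holds surely in class $y$. Hence every distribution in $\mathcal P(T)$ supports class $y$ on $\Omega_y$.

An assignment in $\Omega_y\cap\Omega_z$ with $y\ne z$ would satisfy every implication along the path for $\{y,z\}$. That path starts at a true node and ends at a false one. The sets $\Omega_y$ are therefore disjoint, and $f(x,y)=\mathbf 1[x\in\Omega_y]$ has zero error and zero hinge loss throughout $\mathcal P(T)$.

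(ii) Let $Q_y$ be the law of $x^{j,F_{j,Y}}$, where $j$ is uniform in $[m]$ and $Y$ is the group of $y$ in copy $j$. We claim that, for every bag $B$ and every assignment $\sigma$ to $B$,
$$(1-\eta)Q_y(\sigma)\le(1-\eta)D_y(\sigma)+\eta Z_y(\sigma).\tag{7}$$

For a given $j$, the assignments used by $Q_y$ and $D_y$ differ only on features private to copy $j$. The bag contains such features for at most $\beta$ values of $j$. Thus
$$Q_y(\sigma)\le D_y(\sigma)+\beta/m.$$
By Eq. (5), it now suffices to prove $Z_y(\sigma)\ge\theta^\beta/2$ whenever $Q_y(\sigma)>0$.

Let $\sigma$ be the restriction of a point in the support of $Q_y$. Since $B$ is a clique of $G$, the assignment $\sigma$ satisfies every arc of color $y$ with both features in $B$. It takes the largest values on copy $0$ and equals $0$ on copy $m+1$.

Let $U$ be the set of features outside $B$ that have an arc into $B$. By (N1), all arcs into a given feature belong to one copy, so $|U|\le\beta N$. The event $\xi_B=\sigma$ has probability at least $\theta^\beta$. Conditioned on it, each coordinate in $U$ is nonzero with probability at most $2\theta$. By a union bound,
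$$\mathbb P[\xi_B=\sigma,\ \xi_U=0]\ge\theta^\beta(1-2\theta\beta N)\ge\theta^\beta/2 .$$

On this event $\xi'_B=\sigma$, and Eq. (6) raises no coordinate of $B$. Indeed, arcs of color $y$ inside $B$ are already satisfied. The only features of $U$ on which $\xi'$ is nonzero are inputs of copy $0$. Their arcs lead into copy $0$, where $\sigma$ is already largest. This proves Eq. (7).

By Lemma 2.1, some distribution in $\mathcal P(G)$ dominates $(1-\eta)Q_y/k$ in every class $y$. For each $j$, all labels of a group use the same assignment, so any classifier is correct on at most $g$ of the $k$ labels. The remaining mass is $\eta$. The accuracy is thus at most $g/k+\eta$. □

### 4.2. A Network with Ternary Features

A ternary feature provides two nodes, and a path that uses both must visit the feature twice. We use this to encode conflicts between literals.

**Lemma 4.3.** *Fix $k\ge2$ and $w\ge1$. From a 3-CNF formula one can build a network in polynomial time such that:*

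- *if the formula is satisfiable, the network is linked;*
- *otherwise, every graph of treewidth at most $w$ on the features of the data set is $1$-blocked.*

*Proof.* Let the clauses be $C_1,\dots,C_r$, none containing two complementary literals. The network has a separate component for each pair $e=\{y,z\}$ with $y<z$.

In this component, create binary features $u_0=s_e,u_1,\dots,u_r=t_e$. Each literal occurrence in $C_i$ receives its own directed *branch* from $u_{i-1}$ to $u_i$. For every two complementary occurrences, create a new $(w+1)\times(w+1)$ array of ternary features.

- The branch in the earlier clause visits the nodes $(v,1)$ of the array row by row, from left to right.
- The branch in the later clause visits the nodes $(v,2)$ column by column, from top to bottom.

A branch handles its arrays one after another. Finally, subdivide every step of every branch by a new binary feature, coloring the first half $y$ and the second half $z$. Conditions (N1) and (N2) hold.

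If the formula is satisfiable, follow the branch of one true literal in each clause. No two chosen branches share an array, so the network is linked.

Now consider any route. We claim that it traverses an entire branch of every clause. Descents lead only to earlier clauses. Hence the route must reach $u_i$, and before first doing so it visits no node in a branch of a clause later than $C_i$. An interior node of a branch of $C_i$ can be entered only by the preceding arc of that branch, or by a descent from a later clause. Tracing the route backward from its first visit to $u_i$ proves the claim.

If the formula is unsatisfiable, two of these $r$ branches carry complementary literals. Any graph on which the route lies then contains a subdivision of the $(w+1)\times(w+1)$ grid. This grid has treewidth $w+1$, and treewidth is monotone under minors (see Bodlaender, 1998). So no route of any copy lies on a graph of treewidth at most $w$. □

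### 4.3. A Network with Binary Features

With binary features, Section 3 shows that one pair of labels can be handled efficiently. The difficulty must come from placing the routes of several pairs in one tree.

We reduce from the following problem, which is NP-complete (Fortune, Hopcroft and Wyllie, 1980). Given a digraph $H$ with distinct vertices $a_1,a_2,b_1,b_2$, decide whether it has vertex-disjoint paths from $a_1$ to $b_2$ and from $a_2$ to $b_1$. Call such paths a *crossing*. We may delete all arcs that enter $a_1,a_2$ or leave $b_1,b_2$.

**Lemma 4.4.** *Fix $k\ge3$. From $H$ one can build a network of binary features in polynomial time such that:*

- *if $H$ has a crossing, the network is linked;*
- *otherwise, every tree on the features of the data set is $2$-blocked.*

*Proof.* Consider $L=\binom k2$ lanes. An *arrangement* is a bijection from the lanes to the pairs of labels. Fix a sequence of arrangements $\rho_0,\dots,\rho_J$ in which each step exchanges two adjacent lanes. Choose it so that it splits into $k^2$ consecutive *rounds*, each containing every arrangement. Its length depends only on $k$.

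We first build an uncolored skeleton. *Checkpoint* $t$ consists of vertices $(t,1),\dots,(t,L)$, and $(t,i)$ *allows* the pair $\rho_t(i)$. *Stage* $t$ joins checkpoints $t-1$ and $t$, and includes both. If this step exchanges lanes $i$ and $i+1$, insert a copy of $H$ with
$$a_1=(t-1,i),\quad a_2=(t-1,i+1),\quad b_1=(t,i),\quad b_2=(t,i+1).$$
The other vertices of this copy allow both exchanged pairs. In each remaining lane $i'$, add the arc $(t-1,i')\to(t,i')$. The input $s_e$ and output $t_e$ are the vertices allowing $e$ in checkpoints $0$ and $J$.

Next we add colors. Each skeleton vertex $v$ allows at most two pairs, so some set $I_v\subseteq[k]$ contains exactly one label from each of them. If $v$ allows only one pair, let $I_v$ consist of its larger label.

Replace each skeleton arc $u\to v$ by one new path for every pair $e$ allowed at both ends. The colors on this path alternate between the labels of $e$. They start with the label outside $I_u$ and end with the label inside $I_v$, and we use two or three arcs as parity requires. Colors entering a skeleton vertex $v$ lie in $I_v$, and colors leaving it do not. Conditions (N1) and (N2) follow.

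Every route meets each checkpoint exactly once. If it passes through $(t,i)$, it uses both colors of $\rho_t(i)$.

If $H$ has a crossing, each pair can follow its own lanes, using the crossing at every exchange. The network is then linked.

Suppose that $H$ has no crossing, and that a tree $T$ violates the definition of $2$-blocked in some copy. A single color supports no route. Considering the partition into $\{y\}$ and its complement, we obtain for every label $y$ a route $R_y$ that lies on $T$ and avoids color $y$. Each $R_y$ can be taken to be a simple path of $T$. Let $\lambda_y(t)$ be its lane at checkpoint $t$.

For $y\ne z$, consider the sign of $\lambda_y(t)-\lambda_z(t)$, with values in $\{-1,0,1\}$. If $R_y$ and $R_z$ are disjoint in a stage, the sign does not change there, since a change would give a crossing of $H$. Two paths in a tree coincide between any two of their common vertices. Thus the sign is zero at all checkpoints between the first and last stages in which the routes meet. It can change only in those two stages.

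Over all pairs $y,z$ there are at most $k(k-1)$ changes, so some round contains none. Order the labels $y_1,\dots,y_k$ so that, throughout this round,
$$\lambda_{y_1}(t)\le\dots\le\lambda_{y_k}(t).$$
Define the *rank* of a pair as the least $i$ such that it contains $y_i$. The round includes a checkpoint whose lanes are sorted by rank. Let $r_i$ be the rank of the pair in the lane of $R_{y_i}$ at that checkpoint. Then $1\le r_1\le\dots\le r_k$. Also $r_i\ne i$, because $R_{y_i}$ avoids color $y_i$. By induction $r_i>i$ for all $i$, which is impossible for $i=k$. □

### 4.4. Completing the Reduction

*Proof of Theorem 4.1.* Use the network of Lemma 4.3 for part (a). For part (b), use that of Lemma 4.4 with $w=1$. Set
$$K=6\beta N(8\beta N)^\beta,\qquad m=K^{\lceil1/\varepsilon\rceil}.$$
The data set has polynomial size. Since $m\le n\le3mN$, Eq. (5) gives $\eta\le K/n\le n^{\varepsilon-1}$.

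A positive instance gives a perfect data set by Lemma 4.2(i). For a negative instance of (a), take any graph of treewidth at most $w$ and complete each bag of a decomposition of that width to a clique. This keeps the treewidth at most $w$ and cannot decrease the accuracy. Lemmas 4.3 and 4.2(ii) bound the accuracy by $1/k+\eta$. For a negative instance of (b), Lemmas 4.4 and 4.2(ii) give $2/k+\eta$ for every tree.

Finally, suppose an algorithm finds a graph exceeding the bound on every perfect data set. Run it, with its time bound, on the constructed data. Reject unless it returns a graph of the required kind. In case (a), compute a decomposition (Bodlaender, 1996) and complete its bags. Accept exactly when the resulting graph is not $1$-blocked in case (a), or not $2$-blocked in case (b). For fixed $k$, this takes polynomially many reachability tests. By Lemmas 4.2–4.4, the procedure decides the original NP-complete problem. □

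The same reductions settle the error objectives, since they separate error zero from positive error.

**Corollary 4.5.** *Assume P ≠ NP, and fix $k\ge2$ and a bound $d\ge2$ on the number of feature values. The best polynomial time approximation ratio for $A^*$ is $2/k$ if $d=2$, and $1/k$ if $d\ge3$. The problems $\min_T\mathrm{DCC}(T)$ and $\min_T\mathrm{DCC}_h(T)$ are solvable in polynomial time if $d=k=2$. Otherwise they admit no finite polynomial time approximation factor.*

## 5. Using All Pairs

Eban et al. also propose a relaxation for graphs with cycles. It minimizes $\mathbb E_p[\nu(x,y)]$ over functions $\nu(x,y)=\sum_{uv}\nu_{uv}(x_u,x_v,y)$. The constraint is that, for all $y,z$, the inequality
$$\nu(x,y)+\nu(x,z)\ge2\cdot\mathbf 1[y\ne z]\tag{8}$$
holds in expectation under every locally consistent family of edge distributions. The value is an upper bound on the minimax hinge loss.

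Any $\nu$ that is feasible for a tree is also feasible for the complete graph. The relaxed bound on the complete graph is therefore at most $\min_T\mathrm{DCC}_h(T)$. In particular, it yields a classifier with zero error on every perfect data set. What Theorem 4.1 rules out is finding a good tree. The next result shows, without any complexity assumption, that a good tree may not even exist when the relaxation succeeds.

**Theorem 5.1.** *Fix $k\ge2$ and $w\ge1$. There are data sets with equally likely labels, at most three values per feature and arbitrarily large $n$, for which the relaxed bound on the complete graph is zero, while every graph of treewidth at most $w$ has $A(G)\le1/k+O(1/n)$.*

*Proof.* Apply Lemma 4.3 to a fixed unsatisfiable formula and let $m$ grow. Then $\eta=O(1/n)$, and the bound on $A(G)$ follows as in Section 4.4.

Let $\nu(x,y)$ be twice the total number of boundary conditions and arcs of color $y$ that $x$ violates. Its expectation under the data is zero. Its terms are nonnegative, so Eq. (8) holds for $y=z$.

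For $y\ne z$, take a path of arcs through all copies of the component for $\{y,z\}$. The path may revisit features. Under locally consistent distributions $\tau$, an arc $(u,a)\to(v,b)$ is violated with probability at least $\tau(x_u\ge a)-\tau(x_v\ge b)$. These differences telescope along the path. Adding the two boundary terms gives a total of at least one, which proves Eq. (8). □

## 6. Related Work

Minimax classification from statistics was developed further by Razaviyayn et al. (2015), Farnia and Tse (2016) and Mazuelas et al. (2020). Razaviyayn et al. also select features, using a maximal correlation surrogate. We are not aware of an earlier approximation guarantee or hardness result for selecting the tree of a DCC.

Wald and Globerson (2017) bound probabilities on a given tree by optimizing over unnormalized marginals dominated by the observed ones, and relate the case of chains to maximum flow. Lemma 2.1 is the same device.

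The closest hardness result is that of Meshi et al. (2013), who prove that learning a max-margin tree predictor is NP-hard. Their tree is over output variables, their objective is an empirical loss, and the domains in their reduction grow with the instance. Our results concern worst case accuracy, use domains of size two or three, and give matching approximation bounds. For the likelihood objective, optimal trees are easy to find, while optimal paths (Meek, 2001) and optimal graphs of larger fixed treewidth (Karger and Srebro, 2001) are hard.

Several of our tools come from combinatorial optimization. Simple lists are a form of regular paths in skew-symmetric graphs, whose connection to matching is classical (Goldberg and Karzanov, 1996). Subramani and Wojciechowski (2019) use matching in a similar way to find read-once refutations of unit two-variable inequalities. Doubling the variables and taking differences of distances, as in Theorem 3.1, is standard for such inequalities (e.g., Miné, 2006).

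The branches in Lemma 4.3 follow the reduction for paths with forbidden pairs of Gabow et al. (1976). Placing an instance of the two paths problem wherever routes must cross, as in Lemma 4.4, is an idea of Guruswami et al. (2003).

## 7. Discussion

Assuming P ≠ NP, the DCC objective has an exact and efficient counterpart of the Chow–Liu procedure only when both the features and the label are binary. With ternary features, no efficient rule for selecting a tree, greedy or otherwise, can guarantee a constant advantage over guessing, even when a perfect tree exists. The relaxation for graphs with cycles escapes this limit because it never commits to a tree.

Two questions remain. Our lower bound for binary features is proved only for trees, and we do not know whether $2/k$ is still the threshold when the learner may use a larger fixed treewidth. Also, the hard data sets rely on cells of probability zero and on very long paths. It would be useful to identify conditions on the marginals under which a nearly optimal tree can be found for larger domains.
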